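# Can Pruning Beat the Raw Answers? Optimal Error Amplification in Ranking with Noisy Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranker with transitivity pruning asks a noisy oracle only for comparisons that do not follow from the answers it has accepted. Its error amplification is the expected number of wrongly ordered pairs, divided by the expected number of wrong answers if all pairs were asked. Gui and Shen (2026) show that the first-order amplification of randomized quicksort tends to 2. We determine how far this constant can be lowered. Among query orders fixed in advance, it cannot be lowered at all: quicksort is optimal for every number of items and every location of the wrong answer. When queries may depend on earlier answers, the optimal constant is 1. Every sorting algorithm compares pairs whose rank differences add up to at least $\binom n2$ on average, so pruning never beats the raw answers at first order. The bound persists when many errors interact. If each answer is wrong independently with probability $\varepsilon$, the smallest achievable risk is $(1+o(1))\,\varepsilon\binom n2$ as $\varepsilon\to0$ and $n\to\infty$ at arbitrary relative rates. Samplesort attains it.

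## 1 INTRODUCTION

Transitivity lets a system rank $n$ items with $O(n\log n)$ comparisons instead of $\binom n2$. Once $A<B$ and $B<C$ are accepted, the oracle is not asked about $A$ and $C$. The saving matters when each comparison is a call to a large language model or a human judge.

The same inference spreads mistakes. If the true order is $A<B<C$ and the system accepts $C<A$, then every position for $B$ creates a second wrong pair. Gui and Shen (2026) quantify this effect for several kinds of constraints. For the records of one entity, they prove that pivot orders are optimal, with amplification tending to 2. For ranking, they analyze randomized quicksort and find the same limit, but give no lower bound.

A lower bound for ranking must cover every way of choosing the next comparison. It must also handle many simultaneous errors, because at a fixed error rate a long list receives many wrong answers. Their costs need not add up, since moving one item can accommodate all the wrong answers that involve it.

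We prove the following results:

- **Quicksort is the best fixed order.** For every $n$ and every pair of ranks, it minimizes the mean damage of a wrong answer on that pair (Theorem 2).
- **No adaptive order beats the raw answers.** First-order amplification is at least 1 for every $n$, and strictly larger for $n\ge3$ (Theorem 4).
- **Interacting errors do not help.** Amplification is at least $1-o(1)$ whenever $\varepsilon$ is small and $n$ is large, however many wrong answers occur (Theorem 5).
- **The constant 1 is attained.** Choosing pivots from a sorted sample asymptotically halves the risk of quicksort (Proposition 6).

## 2 RELATED WORK

**Error propagation in sorting.** Alonso et al. (2004) show that quicksort leaves asymptotically $\varepsilon n^2$ inversions on average when $\varepsilon\to0$ and $n\varepsilon\to\infty$. Ailon and Mohri (2008) prove that its amplification is at most 2 for every pattern of errors. Gui and Shen (2026) compute its exact first-order constant. Hadjicostas and Lakshmanan (2011) study merge sort with erroneous comparisons. These analyses concern particular algorithms, whereas we optimize over all of them. We take the framework from Gui and Shen, along with the idea of studying a query order through its Kruskal tree, which they use for entity resolution.

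**Noisy sorting with redundancy.** An algorithm that asks implied comparisons and overrules answers can do far better. At a small constant error rate, $O(n\log n)$ queries leave only $O(n)$ inversions with high probability (Braverman and Mossel, 2008; Geissmann et al., 2019). Our bounds give the cost of forgoing this redundancy.

**Order polytopes and search.** We represent the rankings consistent with a set of comparisons by their order polytope (Stanley, 1986). The *window* of an item, and the elementary bound (3) below, appear in the work of Aires and Kahn (2025) on balanced pairs in posets. We use total window length as a potential and compute exactly how one comparison changes it. Charging a guess its distance from the target is the cost model of high-low search for a single point (Alpern, 1985). Samplesort is due to Frazer and McKellar (1970); our contribution is its error analysis.

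## 3 SETTING AND QUERY LENGTH

**Items and answers.** There are $n\ge2$ items and $N=\binom n2$ pairs. Item $a$ has true rank $r(a)$. Each pair has one potential answer, which is wrong with probability $\varepsilon\in(0,\frac12]$, independently of the truth and of the other pairs. Asking every pair thus gives $\varepsilon N$ wrong answers on average.

**Decoders.** A *pruning decoder* repeatedly queries a pair whose order does not follow by transitivity from its earlier answers, and accepts the answer. It stops when the answers determine a total order, which it outputs. The next pair may depend on the earlier answers and on an independent random seed.

A *fixed-order* decoder is the special case that scans the pairs in an order $\pi$ drawn in advance and skips the implied ones. This is the greedy decoder of Gui and Shen. Quicksort is a fixed-order decoder: shuffle the items, list all pairs containing the first item, then the remaining pairs containing the second, and so on.

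**Risk.** The loss $L$ is the number of pairs that the output inverts. The risk is $R(\varepsilon)=\mathbb E L$ under a uniformly random true ranking, and the amplification is $R(\varepsilon)/(\varepsilon N)$. Our lower bounds therefore also hold for the worst-case truth. Our upper bounds hold for every truth.

For $i<j$, let $D(i,j)$ be the mean loss when the only wrong answer is on the items of ranks $i$ and $j$. The risk is a polynomial in $\varepsilon$ with no constant term, and its linear coefficient is
$$\kappa=\sum_{i<j}D(i,j).$$
The *first-order amplification* is $\kappa/N$. Table 1 summarizes the results.

*Table 1: Smallest achievable amplification. Here $H_n$ is the $n$-th harmonic number.*

| Decoders | Regime | Optimal amplification | Reference |
|---|---|---|---|
| Fixed order | first order, every $n$ | $(n^2+3n-2(n+1)H_n)/N\to2$ | Thm. 2 |
| Adaptive | first order, every $n$ | between $1$ and $1+O(n^{-1/4}\log n)$ | Thm. 4; Prop. 6 |
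| Adaptive | $\varepsilon\to0$, $n\to\infty$ | $1+o(1)$ | Thm. 5; Prop. 6 |

**Lemma 1 (Disjoint inversions).** *If the output inverts $m$ disjoint pairs $\{u_k,v_k\}$, then*
$$L\ \ge\ \sum_{k=1}^m\Big(|r(u_k)-r(v_k)|-2(m-1)\Big).$$

Let $q(i,j)$ be the probability that the noiseless run queries the items of ranks $i$ and $j$. A run with one wrong answer follows the noiseless run until that answer is read. So the case $m=1$ gives
$$D(i,j)\ge(j-i)\,q(i,j),\qquad \kappa\ge\mathbb E\Lambda, \tag{1}$$
where the *query length* $\Lambda$ is the sum of $|r(a)-r(b)|$ over the pairs queried in the noiseless run. All proofs are in Appendix A.

## 4 FIXED QUERY ORDERS

We first show that the constant computed by Gui and Shen is the exact optimum over all orders $\pi$.

**Theorem 2 (Quicksort is the best fixed order).** *Every fixed-order decoder satisfies, for all $i<j$,*
$$q(i,j)\ge\frac2{j-i+1},\qquad D(i,j)\ge\frac{2(j-i)}{j-i+1}.$$
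*Hence $\kappa\ge n^2+3n-2(n+1)H_n$. Randomized quicksort attains equality in all these bounds.*

The items of ranks $i,\dots,j$ carry their own Kruskal tree, and no edge of that tree can be skipped. The tree is built without knowing which two of these items are the extreme ones, so it joins them with probability $2/(j-i+1)$.

Since the bound holds pair by pair, quicksort is also optimal at first order when error rates depend on the true ranks, for instance when close items are harder to compare. It minimizes the expected number of noiseless queries among fixed orders as well.

## 5 ADAPTIVE QUERY ORDERS

### 5.1 One Wrong Answer

Generate the true ranking by independent uniform scores $X_1,\dots,X_n\in(0,1)$. The *window* of an item is the interval in which its score can move, with all other scores held fixed, without changing the true outcome of any comparison made so far. The windows start with total length $n$ and end a noiseless run with total length below 2. The next lemma limits the progress of each comparison.

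**Lemma 3 (One comparison).** *Let $U$ and $V$ be independent and uniform on intervals $I$ and $J$ with midpoints $c_I$ and $c_J$. Single points are allowed, provided $U\ne V$ almost surely. Let $I'$ be the part of $I$ on the same side of $V$ as $U$, define $J'$ symmetrically, and put $\Delta=|I|-|I'|+|J|-|J'|$. Then*
$$\mathbb E\Delta=2\,\mathbb E|U-V|-2(c_I-c_J)\,\mathbb E\operatorname{sgn}(U-V)\ \le\ 2\,\mathbb E|U-V|,$$
*with equality if and only if $c_I=c_J$.*

Summing over the run gives exactly the number of pairs.

**Theorem 4 (Pruning never beats the raw answers).** *Every pruning decoder satisfies*
$$\kappa\ \ge\ \mathbb E\Lambda\ \ge\ \binom n2,$$
*and the second inequality is strict for $n\ge3$.*

This is a property of rankings rather than of pruning in general. Consider the implication chain $v_1\to\dots\to v_n$ with $n=2^h-1$ facts and a uniformly random model. Binary search has total single-error damage $\sum_{j=0}^{h-1}(2^j+1)/2=(n+h)/2$, so its amplification tends to $\frac12$.

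### 5.2 Many Wrong Answers

Theorem 4 describes a fixed list as $\varepsilon\to0$. The next bound is uniform in the length of the list.

**Theorem 5 (Interacting errors).** *There is an absolute constant $C$ such that, for all $n\ge2$ and $\varepsilon\in(0,\frac12]$, every pruning decoder satisfies*
$$R(\varepsilon)\ \ge\ \varepsilon\binom n2\left[1-C\left(\sqrt\varepsilon\,\log\frac1\varepsilon+\frac{(\log n)^{3/2}}{\sqrt n}\right)\right].$$

Lemma 1 needs disjoint pairs, but the wrong answers may all involve a few pivots. The proof therefore gives each pivot two substitutes, which are nearby items that the output must place above and below it. A wrong answer at the pivot inverts a pair containing a substitute, and that substitute is then replaced. While a pivot waits for a replacement, its comparisons can shrink the windows only a little in expectation.

### 5.3 A Matching Decoder

The equality case of Lemma 3 suggests comparing each item with a pivot near the middle of its window. For $K=2^h$, *samplesort* does this in three stages:

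1. Draw $K-1$ items uniformly at random and order them by quicksort.
2. Route each other item by binary search in this fixed list. This takes $h$ queries and places the item in one of $K$ buckets.
3. Order each bucket by quicksort.

**Proposition 6 (Samplesort).** *For $2\le K\le n$, samplesort is a pruning decoder, and for every truth*
$$R(\varepsilon)\ \le\ \varepsilon\binom n2\left[1+\frac{h+2}{K+1}+4\varepsilon hK^2+\frac{4K^3}n\right].$$

Taking $K$ of order $\min\{\varepsilon^{-1/3},n^{1/4}\}$ makes the bracket $1+O(\varepsilon^{1/3}\log\frac1\varepsilon+n^{-1/4}\log n)$. With Theorem 5, this determines the optimal risk.

**Corollary 7 (Optimal amplification).** *As $\varepsilon\to0$ and $n\to\infty$, at arbitrary relative rates, the minimum of $R(\varepsilon)$ over all pruning decoders is $(1+o(1))\,\varepsilon\binom n2$. The same holds for the minimax risk over true rankings.*

## 6 DISCUSSION

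Quicksort's first-order amplification is the best that a fixed order can achieve. Adaptivity lowers the limit from 2 to 1 and no further. A well-designed pruned ranker thus matches the pairwise accuracy of asking every question, to leading order, but corrects none of the noise. The lower bounds assume no side information about the ranking, and the adaptive bounds assume a common error rate.

Two questions remain open. Theorem 2 is a first-order statement, and we do not know whether the constant 2 stays optimal for fixed orders when $n\to\infty$ before $\varepsilon\to0$. We also do not know whether the exact inequality $R(\varepsilon)\ge\varepsilon\binom n2$ holds at every error rate.

## A Proofs

In the lower bounds we condition on the seed, so the decoder is deterministic. A pruning decoder never queries a pair twice. Logarithms are natural.

### A.1 Disjoint inversions and fixed orders

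**Proof of Lemma 1.** Call an item *free* if it lies in none of the $m$ pairs. At least $|r(u_k)-r(v_k)|-1-2(m-1)$ free items have rank between $r(u_k)$ and $r(v_k)$. The output is transitive and inverts $\{u_k,v_k\}$, so each such item is inverted with $u_k$ or with $v_k$. Counting also $\{u_k,v_k\}$ itself gives the $k$-th summand. The pairs counted for different $k$ are distinct. ∎

**Proof of Theorem 2.** Fix $\pi$. Let $S$ be the set of items of ranks $i,\dots,j$, and let $k=j-i+1$. Scan the pairs inside $S$ in the order $\pi$, keeping each pair whose items are not yet connected by earlier pairs inside $S$. The kept pairs form a spanning tree $T_S$ that depends only on $\pi$ and the set $S$.

Let $u$ and $v$ have ranks $i$ and $j$. Given $S$, the pair $\{u,v\}$ is uniform among the pairs inside $S$. Hence
$$\mathbb P\big(\{u,v\}\in T_S\big)=\frac{k-1}{\binom k2}=\frac2k .$$

Suppose that the noiseless run skips $\{u,v\}$. Then earlier answers form a chain $u<w_1<\dots<w_l<v$. These answers are correct, so all items of the chain lie in $S$, and therefore $\{u,v\}\notin T_S$. This proves $q(i,j)\ge2/k$, and (1) gives the bound on $D(i,j)$. Summing over pairs,
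$$\kappa\ \ge\ \sum_{k=2}^n(n+1-k)\,\frac{2(k-1)}k=n^2+3n-2(n+1)H_n .$$

Quicksort compares ranks $i$ and $j$ with probability $2/k$, and a single wrong answer read there costs exactly $j-i$ inversions (Gui and Shen, 2026, Appendix A.4). So it attains equality. ∎

### A.2 Windows

**Proof of Lemma 3.** Put $\sigma=\operatorname{sgn}(U-V)$, and let $I$ have endpoints $x\le y$. Condition on $V=v$. If $x<v<y$, then
$$\mathbb E\big[|I|-|I'|\big]=\frac{2(v-x)(y-v)}{y-x},$$
and, since $U-c_I$ has mean zero,
$$\mathbb E\big[\sigma(U-c_I)\big]=\frac2{y-x}\int_v^y(u-c_I)\,du=\frac{(v-x)(y-v)}{y-x}.$$
For other $v$, both expectations vanish. Thus $\mathbb E[|I|-|I'|]=2\,\mathbb E[\sigma(U-c_I)]$. By symmetry, $\mathbb E[|J|-|J'|]=-2\,\mathbb E[\sigma(V-c_J)]$. Adding the two and using $\sigma(U-V)=|U-V|$ gives the identity.

Let $d=c_I-c_J$, and assume by symmetry that $d\ge0$. The variable $U-V$ is symmetric about $d$ and has positive mass in every neighborhood of $d$. If $d>0$, then $\mathbb E\sigma=\mathbb P(0<U-V<2d)>0$. So $d\,\mathbb E\sigma\ge0$, with equality exactly when $d=0$. ∎

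Both adaptive lower bounds use an *observer* who follows the run without influencing it. For each query, the observer learns the answer and whether it is wrong, and hence the true outcome. Depending on its history, it may also *probe* an item, by comparing its score with a known number, or *reveal* an item, by reading its score.

The window $I_a$ of an unrevealed item is the set of values in $(0,1)$ that $X_a$ can take, with the other scores fixed, while preserving the true outcomes of all queries and probes. A revealed item has window $\{X_a\}$. The potential is
$$\Phi=\sum_a|I_a|.$$
It starts at $n$, and windows only shrink. A query changes only the windows of its two items. A probe or a reveal changes only the window of the item concerned.

**Lemma 8 (Conditional uniformity).** *Condition on the observer's history.*

*(i) Given also all scores other than $X_a$, the score $X_a$ is uniform on $I_a$.*

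*(ii) Suppose that $\{a,b\}$ has not been queried. Given also all scores other than $X_a$ and $X_b$, the windows $I_a$ and $I_b$ are determined, and $(X_a,X_b)$ is uniform on $I_a\times I_b$. The answer on $\{a,b\}$ is wrong with probability $\varepsilon$, independently of all scores.*

**Proof.** Each action is determined by the preceding history. Conditioning a uniform law on an inequality, or on the value of a coordinate, again gives a uniform law. By induction, the unrevealed scores are uniform on the set defined by the recorded inequalities, and the error indicators of unqueried pairs keep their independent prior law. This gives (i). In (ii), no recorded inequality involves both $X_a$ and $X_b$ as unknowns, so the section of this set is the product $I_a\times I_b$. ∎

### A.3 One wrong answer

**Proof of Theorem 4.** We follow $\Phi$ along the noiseless run, with no probes or reveals. Let $X_{(1)}<\dots<X_{(n)}$ be the sorted scores, and put $X_{(0)}=0$ and $X_{(n+1)}=1$. The sorted scores are independent of the ranking, and $\mathbb EX_{(k)}=k/(n+1)$.

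*Final potential.* The order of two items of consecutive ranks is never implied by other correct answers, so every such pair is queried. The final window of the item of rank $k$ is therefore $(X_{(k-1)},X_{(k+1)})$. The expected total decrease of $\Phi$ is
$$n-\frac{2n}{n+1}=\frac{2N}{n+1}.$$

*Summation.* Let $\{a_t,b_t\}$ be the $t$-th query, and let $d_t$ be the midpoint of $I_{a_t}$ minus that of $I_{b_t}$ just before it. The queries depend only on the ranking, so
$$\mathbb E\sum_t|X_{a_t}-X_{b_t}|=\frac{\mathbb E\Lambda}{n+1}.$$
By Lemma 8(ii), Lemma 3 applies conditionally at each query. Summing its identity and multiplying by $(n+1)/2$ gives
$$\mathbb E\Lambda=N+(n+1)\,\mathbb E\sum_td_t\operatorname{sgn}(X_{a_t}-X_{b_t}). \tag{2}$$
Each summand has nonnegative conditional mean, so $\mathbb E\Lambda\ge N$. The inequality $\kappa\ge\mathbb E\Lambda$ is (1).

*Strictness.* For $n\ge3$, consider the first query $\{a,b\}$ that reuses an item, say $a$. The midpoint of $I_a$ is $X_{a'}/2$ or $(1+X_{a'})/2$, where $a'\neq b$ is the earlier partner of $a$. The midpoint of $I_b$ does not depend on $X_{a'}$. The midpoints therefore differ almost surely, and this summand has positive mean. ∎

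As a check, take $n=3$. Only the second query has $d_t\ne0$. By symmetry we may assume that the first query found $X_a<X_b$ and the second compares $a$ with the third item. Its term in (2) has mean $\mathbb E(1-X_b)^2/2=1/12$. Thus $\mathbb E\Lambda=3+4/12=10/3$, which agrees with the quicksort formula.

### A.4 Many wrong answers

We use two facts. First, if $U$ is uniform on an interval $I$, then for every real $c$,
$$\mathbb E|U-c|\ge|I|/4. \tag{3}$$
Second, the empirical distribution function $F_n$ of the scores satisfies $\mathbb P(\sup_{x\in[0,1]}|F_n(x)-x|>\gamma)\le2e^{-2n\gamma^2}$ (Massart, 1990).

**Proof of Theorem 5.** Put
$$\gamma=\max\Big\{3\sqrt\varepsilon,\ \sqrt{(\log n)/n}\Big\}.$$
We may assume $\gamma\le1/100$, since otherwise the claim is trivial for large $C$. Write $R=R(\varepsilon)$. We show that $R\ge\frac12\varepsilon n^2\big(1-O(\gamma\log\frac1\gamma)\big)$, with an absolute implied constant, which gives the theorem.

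*The observer's rules.* Each item has an *upper slot* and a *lower slot*, and initially occupies both itself. An item is *ready* if both of its slots are occupied. The observer keeps a set $\mathcal M$ of pairs, initially empty. When a pair is added to $\mathcal M$, its two items are removed from every slot that they occupy. Each query $\{a,b\}$ is handled according to its type.

- *Type 1: both items are ready.* If the answer is wrong, reveal both items and name them so that $X_a<X_b$. If moreover $X_b-X_a>7\gamma$, add $\{u,v\}$ to $\mathcal M$, where $u$ occupies the upper slot of $a$ and $v$ occupies the lower slot of $b$.
- *Type 2: one item, $b$, is not ready, and the other, $a$, is unrevealed.* Suppose that the upper slot of $b$ is empty; otherwise use the mirror-image rule for the lower slot. Probe $a$ at $X_b+\gamma$. Call the query a *hit* if $X_b<X_a<X_b+\gamma$. On a hit, reveal $a$. If the answer is also correct, *refill* the empty slot with $a$, which keeps its own slots as well.
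- *Type 3: all other queries.* Take no further action.

The observer stops when the decoder stops or when $|\mathcal M|$ reaches $\lceil\gamma n\rceil$. Let $m$ be the final size of $\mathcal M$. Define the *gain* $G$ as the sum of $(|X_a-X_b|-7\gamma)^+$ over the wrongly answered Type 1 queries up to that time.

*Step 1 (invariants).* The following properties hold by induction over the run.

(a) An item that occupies another item's slot, or belongs to a pair of $\mathcal M$, has been revealed. An item that is not ready has been removed from its own slots, so it too has been revealed. Hence $X_b$ is known in Type 2. In Type 3 both items are revealed, so $\Phi$ does not change.

(b) A refill uses an item that was unrevealed before the query. So slots never hold items of $\mathcal M$, and the pairs of $\mathcal M$ are disjoint. Each item occupies at most three slots, so adding a pair empties at most six. There are therefore at most $6m$ refills.

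(c) If $u$ occupies the upper slot of $a$, then $X_u\le X_a+\gamma$, and either $u=a$ or an accepted answer places $u$ above $a$. The mirror statement holds for lower slots.

When $\{u,v\}$ is added, the wrong answer places $b$ below $a$. By (c), the output places $v$ below $u$, while
$$X_v-X_u\ \ge\ X_b-X_a-2\gamma\ >\ 0 .$$
So the output inverts every pair of $\mathcal M$.

*Step 2 (the loss bounds the gain).* Let $B$ be the event that $|X_a-r(a)/n|>\gamma$ for some $a$. Since $r(a)/n=F_n(X_a)$, we have $\mathbb P(B)\le2/n^2$. The event $B$ depends only on the sorted scores, so it is independent of $L$.

Outside $B$, the pair added at the query $\{a,b\}$ has rank difference at least $n(X_b-X_a-4\gamma)$. Also $m-1<\gamma n$. Lemma 1, with the sum taken over the queries that add a pair, gives
$$L\ \ge\ n\sum(X_b-X_a-6\gamma)=n(G+\gamma m).$$
On $B$ we still have $G+\gamma m\le m\le L$. Therefore
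$$\mathbb EG+\gamma\,\mathbb Em\ \le\ \frac Rn+R\,\mathbb P(B)\ \le\ \Big(1+\frac2n\Big)\frac Rn. \tag{4}$$

*Step 3 (decrease of $\Phi$ in Type 1).* Condition as in Lemma 8(ii). Let $w=\max\{|I_a|,|I_b|\}$, and let $\ell$ be the conditional mean of $|X_a-X_b|$. By (3), $\ell\ge w/4$.

Let $\Delta$ be the decrease of $\Phi$ at this query, including any reveals. The comparison contributes at most $2\ell$ in expectation, by Lemma 3. The reveals contribute at most $2\varepsilon w\le8\varepsilon\ell$. So $\Delta$ has conditional mean at most $(2+8\varepsilon)\ell$.

Put $\varphi(s)=\min\{1,28\gamma/s\}$, with $\varphi(0)=1$. The conditional mean gain at this query is at least
$$\varepsilon(\ell-7\gamma)^+\ \ge\ \varepsilon\ell\,(1-\varphi(w)).$$
Comparing the two conditional means and summing over the Type 1 queries,
$$\mathbb E\sum_{\text{Type 1}}\Delta\,(1-\varphi(w))\ \le\ \Big(\frac2\varepsilon+8\Big)\mathbb EG .$$

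The remaining part of the decrease is bounded in every run. If a window shrinks from length $s\le w$ to length $s'$, then $(s-s')\varphi(w)\le\int_{s'}^s\varphi$, because $\varphi$ is nonincreasing. For each item, the intervals $(s',s)$ from different queries are disjoint. Hence
$$\sum_{\text{Type 1}}\Delta\,\varphi(w)\ \le\ n\int_0^1\varphi(s)\,ds=28\gamma n\Big(1+\log\frac1{28\gamma}\Big).$$
Adding the two parts gives
$$\mathbb E\sum_{\text{Type 1}}\Delta\ \le\ \Big(\frac2\varepsilon+8\Big)\mathbb EG+O\Big(n\gamma\log\frac1\gamma\Big). \tag{5}$$

*Step 4 (decrease of $\Phi$ in Type 2).* Condition again as in Lemma 8(ii). The points $X_b$ and $X_b+\gamma$ cut $I_a$ into a left, a middle and a right piece, possibly empty. Let their lengths be $\alpha,\eta,\beta$, with sum $w\le1$. A hit has probability $\eta/w$ and reduces the window to a point. Otherwise the window becomes the left or the right piece. The conditional mean decrease is therefore
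$$w-\frac{\alpha^2+\beta^2}w=\frac{2\alpha\beta+\eta(2\alpha+2\beta+\eta)}w\ \le\ \frac{2\alpha\beta+2\eta}w .$$

If $\alpha\beta>0$, then $\eta=\gamma$. Since $2\alpha\beta\le\frac12$, we always have $2\alpha\beta\le\eta/(2\gamma)$. Also $2\eta\le\eta/(2\gamma)$, so the mean decrease is at most $\eta/(\gamma w)$.

A refill occurs with probability $(1-\varepsilon)\eta/w\ge\eta/(2w)$. The mean decrease is thus at most $2/\gamma$ times the probability of a refill. By (b),
$$\mathbb E\sum_{\text{Type 2}}\Delta\ \le\ \frac{12}\gamma\,\mathbb Em . \tag{6}$$

*Step 5 (final potential).* If $m=\lceil\gamma n\rceil$, then $\Phi_{\rm end}\le n\le m/\gamma$. Otherwise the decoder has stopped, and its output ranks $\hat r(a)$ are determined by the history. By Lemma 8(i) and (3), $|I_a|$ is then at most four times the conditional mean of $|X_a-\hat r(a)/n|$. Consequently
$$\mathbb E\Phi_{\rm end}\ \le\ \frac{\mathbb Em}\gamma+4\sum_a\mathbb E\Big|X_a-\frac{r(a)}n\Big|+\frac4n\sum_a\mathbb E|r(a)-\hat r(a)| .$$
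Each term of the first sum is at most $\gamma+2/n^2$. Item $a$ belongs to at least $|r(a)-\hat r(a)|$ inverted pairs, so the second sum is at most $2R$. Thus
$$\mathbb E\Phi_{\rm end}\ \le\ \frac{\mathbb Em}\gamma+\frac{8R}n+O(n\gamma). \tag{7}$$

*Step 6 (summation).* The initial potential $n$ equals the total decrease plus $\Phi_{\rm end}$. By (5), (6) and (7),
$$n\Big(1-O\big(\gamma\log\tfrac1\gamma\big)\Big)\ \le\ \Big(\frac2\varepsilon+8\Big)\mathbb EG+\frac{13}\gamma\,\mathbb Em+\frac{8R}n .$$
Since $\gamma^2\ge9\varepsilon$, we have $13/\gamma\le2\gamma/\varepsilon$. By (4), the right-hand side is at most
$$\Big(\frac2\varepsilon+8\Big)\big(\mathbb EG+\gamma\,\mathbb Em\big)+\frac{8R}n\ \le\ \frac{2R}{\varepsilon n}\Big[(1+4\varepsilon)\Big(1+\frac2n\Big)+4\varepsilon\Big].$$
The bracket is $1+O(\gamma)$, and the claim follows. ∎

### A.5 Samplesort

We use the following result of Ailon and Mohri (2008, Theorem 1 of the arXiv version). For any fixed answers on all pairs of a set and any true order, the expected number of inversions left by randomized quicksort is at most twice the number of wrong answers.

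**Proof of Proposition 6.** Quicksort never queries an implied pair. During routing, the accepted answers confine an item only to an interval of the sample list that contains the next pivot in its interior. After routing, they impose no order inside a bucket. So samplesort is a pruning decoder.

Its risk is the same for every truth, by symmetry. We may therefore fix the sample and use independent uniform scores. Let $A$ be the event that all potential answers inside the sample are correct, so that $\mathbb P(A^c)\le\varepsilon K^2/2$.

*Pairs containing a sample item.* Such a pair can be inverted only if $A$ fails or its non-sample item, if any, receives a wrong routing answer. This has probability at most $\varepsilon(K^2/2+h)\le\varepsilon K^2$. There are fewer than $nK$ such pairs, so they contribute at most $\varepsilon nK^3\le4\varepsilon NK^3/n$.

*Pairs in different buckets.* Fix two non-sample items $a$ and $b$. The number $W$ of wrong answers among their $2h$ routing queries is binomial with parameters $2h$ and $\varepsilon$, and is independent of $A$. If routing inverts them, then one of their two answers is wrong at the pivot where their paths separate. This holds even when the sample is misordered, so an inversion requires $W\ge1$. Moreover,
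$$\mathbb P(W\ge2)+\mathbb P(A^c,\,W\ge1)\ \le\ 2h^2\varepsilon^2+hK^2\varepsilon^2 .$$

Now suppose that $A$ holds and $W=1$, say with the wrong answer between $a$ and a pivot $p$. Then $p$ lies on the error-free search path of $a$ in the correctly sorted sample. An inversion requires the two paths to separate at $p$, with $X_b$ between $X_a$ and $X_p$. Allowing also for the exchange of $a$ and $b$, this case has probability at most
$$2\varepsilon\,\mathbb E\sum_p|X_a-X_p|,$$
where the sum runs over that path.

The first $j$ levels of pivots cut $(0,1)$ into $2^j$ intervals. Each consists of $s=K/2^j$ spacings of the sample, so its length $\lambda$ has law $\mathrm{Beta}(s,K-s)$ and
$$\mathbb E\lambda^2=\frac{s(s+1)}{K(K+1)}.$$
If $X_a$ lies in such an interval, its level-$j$ pivot is a fixed endpoint of that interval. Integrating over $X_a$, the interval contributes $\lambda^2/2$. Hence
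$$2\,\mathbb E\sum_p|X_a-X_p|=\sum_{j=1}^h\frac{K/2^j+1}{K+1}=1+\frac{h-2}{K+1}.$$

*Pairs in one bucket.* Without errors, $a$ and $b$ share a bucket with probability $2/(K+1)$. With errors, this probability is at most $2/(K+1)+\varepsilon K^2/2+2h\varepsilon$. The errors on pairs inside the buckets are independent of the routing. By the Ailon–Mohri bound, the third stage adds in expectation at most $2\varepsilon$ times the number of pairs that share a bucket.

*Summation.* The contribution per pair of non-sample items is at most
$$\varepsilon\Big[1+\frac{h+2}{K+1}+\varepsilon\big(2h^2+hK^2+K^2+4h\big)\Big].$$
Since $4h\le K^2$, the inner parenthesis is at most $4hK^2$. Adding the pairs that contain a sample item gives the stated bound. ∎
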